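# A Short Proof of the Square Root Law for Covert Packet Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soltani, Goeckel, Towsley and Houmansadr showed that, under regularity conditions, order $\sqrt N$ packets can be hidden in a renewal stream of $N$ packets from a warden who observes the timings either before or after the covert receiver. Their proof uses a two-phase scheme, an analysis of the receiver's buffer, and a Fisher information expansion. We give a proof that needs none of these. After a short inter-packet delay, the sender occasionally transmits her own packet and pauses the stream for a bounded random time. The receiver only deletes her packets. The change to each delay is confined to a bounded interval, so covertness follows from one pointwise inequality. The density of the delays need only be positive and continuous. We also prove the converse under the two hypotheses used in its original proof: the delays have finite variance, and the extra packets fit into the duration of the original stream. Examples show that neither hypothesis can be dropped.

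**Keywords:** covert communication, packet insertion, renewal process, square root law.

## I. Introduction

Encryption hides what a message says but leaves visible the fact that it was sent. Covert communication asks how much can be sent when this fact must be hidden too. The usual answer is a square root law. Bash, Goeckel and Towsley established one for Gaussian channels [2]. Bloch [3] and Wang, Wornell and Zheng [4] treated discrete memoryless channels.

Soltani, Goeckel, Towsley and Houmansadr brought the question to packet streams, first with Poisson timings [5] and then with renewal timings [6], [1]. In their model, Jack's packets travel to Steve by way of Alice and then Bob. Alice adds packets addressed to Bob, who takes them out again. A warden, Willie, records packet timings on one side of Bob, and Alice and Bob do not know which side. The main result, [1, Theorem 2], is that $\sqrt N$ is the order of the number of packets that can be hidden in a renewal stream of length $N$.

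The earlier proofs begin by building a backlog. In [6], Alice holds the backlog, Willie is always before Bob, and the buffer analysis relies on a random walk approximation. In [1], which has the only earlier proof we know for both locations, Bob builds the backlog by dilating time. That proof estimates the backlog from above and below, joins two phases at a random time, and controls the dilation through Fisher information under third-order regularity conditions.

We show that no backlog is needed. After a gap of at most one time unit, Alice tosses a coin with a small probability of heads. On heads she sends her packet in place of Jack's, and resumes his stream after a pause of one to two time units. Before Bob, this creates an extra gap in $[1,2]$. After Bob, it creates a lengthened gap in $[1,3]$. A positive continuous density is bounded below on $[1,3]$, so the same elementary estimate handles both locations.

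Several ingredients are borrowed. That a perturbation of probability $\rho$ with bounded likelihood ratio costs $O(\rho^2)$ in relative entropy is the standard mechanism behind square root laws [3], [4]. The closest construction we know is that of Jiang, Nain and Towsley [7], who insert single jobs into a queue with small probability and let them delay legitimate jobs; see [8] for recent work on covert queueing. In [7], the likelihood ratio can have infinite variance. We avoid that difficulty by bounding both the pause and the gap to which it is added. Our converse uses the test statistic of [1], with a threshold that lets Chebyshev's inequality bound both errors.

Section II gives the model, and Section III recalls the Poisson case. Section IV proves the main theorem and does not depend on Section III. Section V examines delays and the hypotheses of the converse. Sections VI and VII close the paper.

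## II. System Model and Definitions

### A. System Model

We use the model of [1]. Jack's inter-packet delays (IPDs) are $A_1,A_2,\ldots$, and his $i$th packet reaches Alice at time $\tau(i)=A_1+\cdots+A_i$.

*Assumption 1 (Poisson channel).* The IPDs are i.i.d. exponential with mean $1/\lambda$.

*Assumption 2 (Renewal channel).* The IPDs are i.i.d. with density $p$ on $(0,\infty)$ and mean $1/\lambda$.

Alice may insert packets, and both Alice and Bob may hold Jack's packets and release them later. Bob recognizes and removes Alice's packets. The two share no secret. We write $\tau_A(j)$ and $\tau_B(j)$ for the times of the $j$th departures from Alice and from Bob.

Willie observes the times $\tau_A(j)$ in *Setting 1* and the times $\tau_B(j)$ in *Setting 2*. He knows the IPD distribution and the scheme, and may watch forever. He cannot see who wrote a packet.

### B. Definitions

Under hypothesis $H_0$, Alice and Bob leave the stream alone. Under $H_1$, they run their scheme. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of Willie's observations, and let $\mathbb P_{FA}$ and $\mathbb P_{MD}$ be his probabilities of false alarm and missed detection.

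**Definition 1 (Covertness).** A scheme is *$\epsilon$-covert* if every test in either setting has $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$.

We write "w.h.p." for "with probability tending to one". Inserting $\omega(\sqrt N)$ packets means inserting at least $k$ packets w.h.p., for some deterministic integer $k=k(N)$ with $k/\sqrt N\to\infty$.

Besides the chain rule for relative entropy $\mathcal D$ [9], we use two standard facts. First, Pinsker's inequality gives, for every test (see [2], [9]),

$$\mathbb P_{FA}+\mathbb P_{MD}\ge 1-\sqrt{\tfrac12\mathcal D(\mathbb P_1\|\mathbb P_0)}.\tag{1}$$

Second, a binomial or Poisson variable whose mean tends to infinity is at least half its mean w.h.p. This follows from Chebyshev's inequality, since the variance is at most the mean.

## III. Poisson Channels (Assumption 1)

We include this case for completeness. The construction and the test statistic are those of [5], [1].

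**Theorem 1.** In a Poisson channel, for each $\epsilon\in(0,1)$ there is an $\epsilon$-covert scheme that inserts at least $\frac\epsilon2\sqrt{\lambda T}$ packets in $[0,T]$ w.h.p. as $T\to\infty$. Conversely, if Alice adds $\omega(\sqrt{\lambda T})$ packets in $[0,T]$ and holds none of Jack's packets past time $T$, then Willie in Setting 1 can achieve $\mathbb P_{FA}+\mathbb P_{MD}\to0$.

**Proof.** *(Achievability)*

***Construction:*** Put $a=\lambda T$ and $b=a+\epsilon\sqrt a$. Alice superimposes an independent Poisson process of rate $(b-a)/T$ on $[0,T]$, and Bob removes it.

***Analysis:*** The number of her packets is Poisson with mean $\epsilon\sqrt a$, so it is at least half that w.h.p. In Setting 2, Willie sees Jack's original stream. In Setting 1, the points in $[0,T]$ are independent and uniform given their number, under either hypothesis. Only the count contributes to the relative entropy, which is

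$$b\ln(b/a)-(b-a)\le (b-a)^2/a=\epsilon^2.$$

Now apply (1).

*(Converse)* Suppose Alice adds at least $k=\omega(\sqrt a)$ packets w.h.p. Willie chooses $H_1$ if he counts at least $a+k/2$ packets. If $X$ is Jack's count, then

$$\mathbb P_{FA}+\mathbb P_{MD}\le\mathbb P(|X-a|\ge k/2)+o(1)\le 4a/k^2+o(1)\to0.\qquad\blacksquare$$

## IV. Renewal Channels (Assumption 2)

Theorem 2 of [1] assumes that $p$ has support $\mathbb R^+$ and satisfies the regularity conditions [1, (10)–(12)]. The first of these makes $\log\big[(1-\rho)p((1-\rho)x)\big]$ differentiable in $\rho$. Thus $\log p$ is finite and differentiable, and in particular $p$ is positive and continuous on $(0,\infty)$. This consequence is all that we use.

We first record how much Willie's observations may be perturbed.

**Lemma 1.** Let $q_j$ be the conditional density under $H_1$ of the $j$th IPD that Willie observes, given the earlier ones. Suppose $|q_j-p|\le\epsilon p/\sqrt N$ for $j\le N$, and $q_j=p$ for $j>N$. Then every test has $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$.

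**Proof.** Under both hypotheses, the IPDs after the $N$th are i.i.d. with density $p$ and independent of the first $N$, so they can be ignored. For $j\le N$, the inequality $\ln u\le u-1$ gives

$$\mathcal D(q_j\|p)\le\int q_j\Big(\frac{q_j}{p}-1\Big)=\int\frac{(q_j-p)^2}{p}\le\frac{\epsilon^2}{N}.$$

By the chain rule, $\mathcal D(\mathbb P_1\|\mathbb P_0)=\sum_{j\le N}\mathbb E_1\,\mathcal D(q_j\|p)\le\epsilon^2$. Now apply (1). $\blacksquare$

The following is the main theorem of [1], with weaker regularity conditions. Its converse makes explicit two hypotheses that appear in [1] only within the proof. Section V shows that the converse is false without either one.

**Theorem 2.** Consider a renewal channel whose density $p$ is positive and continuous on $(0,\infty)$. There is a constant $d>0$, depending only on $p$, such that for each $\epsilon\in(0,1)$ there is an $\epsilon$-covert scheme in which at least $d\epsilon\sqrt N$ of the first $N$ packets leaving Alice are her own, w.h.p. as $N\to\infty$.

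Conversely, suppose that the IPDs have finite variance $\sigma^2$ and that Alice fits $k=\omega(\sqrt N)$ extra packets into the time Jack takes to send $N$, that is, $\tau_A(N+k)\le\tau(N)$ w.h.p. Then Willie in Setting 1 can achieve $\mathbb P_{FA}+\mathbb P_{MD}\to0$.

**Proof.** *(Achievability)*

***Construction:*** Put

$$m=\min_{1\le x\le3}p(x)\in(0,1),\qquad \theta=\int_0^1p(x)\,dx>0,\qquad \rho=\frac{m\epsilon}{\sqrt N}.$$

Jack's $i$th packet is *due* $A_i$ time units after Alice forwards his previous packet (for $i=1$, after time $0$). It is *eligible* if $i\le N/2$ and $A_i\le1$.

When an eligible packet is due, Alice tosses an independent coin with probability $\rho$ of heads. On heads, she sends a packet of her own, pauses for an independent time $U_i$ uniform on $[1,2]$, and then forwards Jack's packet. In every other case she forwards his packet when it is due. Bob deletes Alice's packets and passes on the others at once.

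By induction, packet $i$ is due no earlier than its arrival time $\tau(i)$. So Alice has the packet and knows $A_i$ when she needs them, and all of Jack's packets reach Steve in order. An insertion has the following effect on the IPDs:

$$A_i\ \longmapsto\ (A_i,\,U_i)\quad\text{in Setting 1},\qquad\qquad A_i\ \longmapsto\ A_i+U_i\quad\text{in Setting 2}.$$

***Analysis:*** *(Covertness)* We claim that in both settings $q_j=p$ for $j>N$, and that for all $j$,

$$(1-\rho)\,p\ \le\ q_j\ \le\ p+\rho\,\mathbf 1_{[1,3]}.\tag{2}$$

Since $\mathbf 1_{[1,3]}\le p/m$ and $m<1$, this gives $|q_j-p|\le\rho p/m=\epsilon p/\sqrt N$. Lemma 1 then proves covertness.

*(Setting 1: Willie is between Alice and Bob.)* Condition on the first $j-1$ IPDs and also on which of them are pauses. Suppose the last of them is the IPD $A_i$ of an eligible packet. That packet's coin is independent of what we have conditioned on, so the next IPD is $U_i$ with probability $\rho$ and $A_{i+1}$ otherwise. Its density is

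$$(1-\rho)\,p+\rho\,\mathbf 1_{[1,2]}.$$

In every other case, the next IPD is a fresh IPD of Jack's and has density $p$. Both densities satisfy (2), and hence so does $q_j$, which is an average of them. Finally, $A_i$ occupies position at most $2i-1$ in Willie's sequence, so the first case requires $j\le2i\le N$.

*(Setting 2: Willie is between Bob and Steve.)* The $j$th IPD depends only on $A_j$, its coin and $U_j$, so the IPDs are independent. For $j>N/2$ the density is $p$. For $j\le N/2$ it is

$$q_j(y)=p(y)-\rho\,p(y)\mathbf 1_{(0,1]}(y)+\rho\int_0^1p(x)\,\mathbf 1_{[1,2]}(y-x)\,dx.$$

The integral lies in $[0,1]$ and vanishes unless $y\in[1,3]$. This proves (2).

*(Number of Covert Packets)* Alice's packets all lie among her first $N$ transmissions. Their number is binomial with mean $\lfloor N/2\rfloor\theta\rho\sim m\theta\epsilon\sqrt N/2$, so it is at least $m\theta\epsilon\sqrt N/5$ w.h.p. Take $d=m\theta/5$.

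*(Converse)* Put $t=(N+k/2)/\lambda$. Willie chooses $H_1$ if $\tau_A(N+k)\le t$. Then

$$\mathbb P_{FA}=\mathbb P(\tau(N+k)\le t),\qquad \mathbb P_{MD}\le\mathbb P(\tau(N)>t)+o(1).$$

The threshold is $k/(2\lambda)$ below the mean of $\tau(N+k)$ and the same distance above the mean of $\tau(N)$. By Chebyshev's inequality,

$$\mathbb P(\tau(N+k)\le t)+\mathbb P(\tau(N)>t)\le\frac{4\lambda^2\sigma^2(2N+k)}{k^2}\to0.\tag{3}$$

This completes the proof. $\blacksquare$

## V. Discussion

Nothing in this section or the Appendix is needed for the proof of Theorem 2.

### A. Delays and buffering

Each insertion adds at most two time units of delay. Jack's packets are therefore delayed by $O(\sqrt N)$ w.h.p., the same order as in [1], and Bob needs no buffer. Section V-A of [1] gives a negative result for insertion without a buffering phase. It concerns one particular scheme, which speeds up Alice's output, and does not apply to ours.

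### B. The converse when Alice delays packets

The timing hypothesis of the converse holds whenever Alice does not delay Jack's packets. Both our scheme and that of [1] do delay them. The same calculation yields a converse that covers such schemes.

**Theorem 3.** Consider a renewal channel with finite variance, and any scheme in which Alice w.h.p. sends at least $k=\omega(\sqrt N)$ packets of her own before she has forwarded $N$ of Jack's. Then for each $N$ there is a setting in which Willie can achieve $\mathbb P_{FA}+\mathbb P_{MD}\le\frac12+o(1)$. In particular, for fixed $\epsilon<\frac12$ and large $N$, the scheme is not $\epsilon$-covert. A warden who watches both locations can achieve $\mathbb P_{FA}+\mathbb P_{MD}\to0$.

**Proof.** With $t$ as above, raise an alarm in Setting 1 if $\tau_A(N+k)\le t$, and in Setting 2 if $\tau_B(N)>t$. By (3), both false alarm probabilities tend to zero. Under $H_1$ we have $\tau_A(N+k)\le\tau_B(N)$ w.h.p., because Bob forwards only Jack's packets. So w.h.p. at least one alarm is raised, and one of the two is raised with probability at least $\frac12-o(1)$. $\blacksquare$

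The constant $\frac12$ is optimal. Let Alice toss one fair coin. On heads, she adds $k$ packets during the first time unit and leaves Jack's timings alone, which is invisible in Setting 2. On tails, she uses Jack's first $k$ transmission times for her own packets and moves each of his packets $k$ places later, which is invisible in Setting 1. In either setting $\mathbb P_1\ge\frac12\mathbb P_0$, so every test has $\mathbb P_{FA}+\mathbb P_{MD}\ge\frac12$, however large $k$ is. Thus the timing hypothesis cannot be dropped from Theorem 2.

### C. The converse needs finite variance

The density $p(x)=\frac32(1+x)^{-5/2}$ has mean $2$ and infinite variance. It satisfies the regularity conditions of [1] for $\rho$ near zero, the range in which they are used there. Indeed, for $0\le\rho\le\frac12$, the scaled density $(1-\rho)p((1-\rho)x)$ is at most $2^{5/2}p(x)$, and the first three $\rho$-derivatives of its logarithm are bounded.

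**Theorem 4.** For this density and each $\epsilon\in(0,1)$, there is an $\epsilon$-covert scheme that delays no packet and w.h.p. inserts $\Omega(N^{5/8})$ packets before time $\tau(N)$.

The proof is in the Appendix.

## VI. Future Work

We chose the intervals $(0,1]$ and $[1,2]$ for convenience and did not try to match or improve the constant in [1]. It would be interesting to find the best constant in front of $\sqrt N$ when the variance is finite, and the correct order of growth when it is infinite.

## VII. Conclusion

In a renewal channel with a positive continuous IPD density, Alice can covertly insert order $\sqrt N$ packets by making rare, bounded pauses after short gaps. Inequality (2) proves covertness at both of Willie's locations. When the variance is finite, Chebyshev's inequality shows that no scheme that is $\epsilon$-covert with $\epsilon<\frac12$ achieves a larger order.

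## Appendix: Proof of Theorem 4

We add points to a renewal process with decreasing hazard rate, a coupling idea used by Brown [10]. The survival function and hazard rate of $p$ are

$$S(y)=(1+y)^{-3/2},\qquad h(y)=\frac{3}{2(1+y)}.$$

Put $L=\sqrt N$, $\delta=\epsilon N^{-1/8}$ and $g=h\cdot(1+\delta\mathbf 1_{(L,\infty)})$.

***Construction:*** Alice forwards Jack's packets at once. At time $0$ and after each departure she starts a fresh timer. If Jack's current gap has age $x$ at that moment, the timer has hazard rate $g(y)-h(x+y)\ge0$ after running for time $y$. If it rings before Jack's next packet arrives, she sends a packet of her own. From the $2N$th departure on, she uses $h$ in place of $g$. Bob deletes her packets.

***Analysis:*** *(Covertness)* In Setting 2, Willie sees Jack's original stream. In Setting 1, given the past, the next IPD is the minimum of two independent times with hazard rates $h(x+y)$ and $g(y)-h(x+y)$. Hence the IPDs are independent. The first $2N$ have hazard rate $g$ and the rest have hazard rate $h$.

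These two laws agree on $(0,L]$. Given that an IPD $Y$ exceeds $L$, the variable $\int_L^Yh$ is exponential, with rate $1+\delta$ under the first law and rate $1$ under the second. Therefore

$$\mathcal D(\mathbb P_1\|\mathbb P_0)=2N\,S(L)\Big(\ln(1+\delta)-\frac{\delta}{1+\delta}\Big)\le2N\,S(L)\,\delta^2\le2\epsilon^2,$$

and (1) gives covertness.

*(Number of Covert Packets)* If $2N$ departures occur before $\tau(N)$, at least $N$ of them are Alice's. So it suffices to count insertions for the rule that uses $g$ forever. Under that rule, the counts in Jack's successive gaps are i.i.d. Within one gap, generate the timers as though the gap never ended, independently of its actual length.

The first timer rings in $[L,2L]$ with probability $1-(S(2L)/S(L))^\delta=\Omega(\delta)$. Given this, all later timers have $x\ge L$. They are therefore stochastically dominated by independent copies of a time $W$ with hazard rate $h(y)-h(L+y)$. For $y\le L$,

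$$\mathbb P(W>y)=\frac{S(y)\,S(L)}{S(L+y)}\le3S(y),$$

so $\mathbb E\min(W,L)\le6$. By Markov's inequality applied to the truncated times, $\lfloor L/12\rfloor$ copies of $W$ sum to less than $L$ with probability at least $\frac12$.

The gap itself exceeds $3L$ with probability $S(3L)$. It thus receives at least $L/12$ packets with probability $\Omega(\delta S(3L))=\Omega(N^{-7/8})$. The number of such gaps among the first $N$ is binomial with mean $\Omega(N^{1/8})$. Hence Alice inserts $\Omega(N^{1/8}L)=\Omega(N^{5/8})$ packets w.h.p. $\blacksquare$
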